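# The price of normalization in subsequence search under Dynamic Time Warping

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsequence search under Dynamic Time Warping (DTW) compares a query of length $\ell$ with every subsequence of that length in a series of length $N$, using a warping window $w$. Brute force takes $O(N\ell w)$ time. Lower bounds such as LB_Keogh and LB_Webb cost only $O(\ell)$ per candidate, but do not guarantee any pruning. We determine when the factor $w$ can be removed in the worst case.

For the standard, z-normalized problem it cannot. Under the Strong Exponential Time Hypothesis, exact search requires $(N\ell w)^{1-o(1)}$ time, for every polynomial relation between the parameters and even after any polynomial-time indexing of the series. Normalization is the cause. Without it, we compute the exact distance of every candidate in $O(\ell\log^3 w)$ amortized time, which is conditionally optimal up to subpolynomial factors. With it, we give a lower bound, LB_Shared, that achieves any fixed additive accuracy in nearly linear amortized time per candidate.

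## 1. Introduction

DTW [1] compares two time series while allowing either to be locally stretched. Its main use is in search, where it must be evaluated on very many candidates. The usual remedy is to compute a cheap lower bound first and to evaluate DTW only on the candidates that survive. A long line of work has tightened these bounds [2–6]. Webb and Petitjean [5] concentrate on bounds whose cost is linear in the length $\ell$ and independent of the window $w$.

Behind this work lies a basic question: can exact search be done at about the price of such a bound? We answer it for subsequence search, the problem solved by the UCR Suite [7]. Consecutive candidates share all but one element, so there is reason to hope that they can share most of the computation.

The answer depends on whether the candidates are normalized. In the table, $U$ bounds the integer input values, and the last column assumes the Strong Exponential Time Hypothesis (SETH).

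| Candidates | Output | Amortized time per candidate | Time required |
|---|---|---|---|
| raw | exact | $O(\ell\log^3w)$ (Theorem 1) | $\ell^{1-o(1)}$ (Theorem 4) |
| z-normalized | lower bound of accuracy $\varepsilon$ | $O((\ell+\varepsilon^{-1}w\log(\ell U))\log^3w)$ (Theorem 2) | |
| z-normalized | exact | $O(\ell w)$ (brute force) | $(\ell w)^{1-o(1)}$ (Theorem 3) |

The main result is Theorem 3. No combination of lower bounds, early abandoning, shared computation and indexing improves polynomially on brute force in the worst case. When $N$, $\ell$ and $w$ are proportional, normalized search is a cubic problem and raw search is a quadratic one.

Sections 2 and 3 give definitions and earlier work. Sections 4 and 5 present the two algorithms. Section 6 proves the main result, and Section 7 examines the role of normalization in it.

## 2. Problem description

A *warping path* of series $X$ and $Q$ is a sequence of *alignments* $(i,j)$. It runs from $(1,1)$ to $(|X|,|Q|)$ by steps $(1,0)$, $(0,1)$ and $(1,1)$. Its cost is the sum of $(X_i-Q_j)^2$ over its alignments. For series of equal length, $\mathrm{DTW}_w(X,Q)$ is the least cost of a path that satisfies $|i-j|\le w$ throughout.

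We are given a series $T$ of length $N$ and a query $Q$ of length $\ell$, with $2\le w\le\ell\le N$. The *candidates* are $T^{(s)}=\langle T_s,\dots,T_{s+\ell-1}\rangle$. The *z-normalization* of a series $X$ with mean $\mu$ and standard deviation $\sigma$ is $\hat X=(X-\mu)/\sigma$, so that $\|\hat X\|^2=\ell$. We assume that no series to be normalized is constant.

- **Raw search** asks whether some $\mathrm{DTW}_w(T^{(s)},Q)$ is at most a given threshold.
- **Normalized search** asks the same of $\mathrm{DTW}_w(\hat T^{(s)},\hat Q)$.

Finding the nearest candidate answers these questions after one more DTW evaluation. Our algorithms count arithmetic operations, including square roots for normalization. Our hardness results hold on the word RAM.

SETH states that for every $\xi>0$ there is a $k$ for which $k$-SAT on $v$ variables cannot be solved in $O(2^{(1-\xi)v})$ time. Call binary vectors *orthogonal* if no coordinate is 1 in all of them. We use the following standard consequence of sparsification [14] and Williams's reduction [15].

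**Fact 1.** *Assume SETH, and fix $k\in\{2,3\}$ and $\alpha_1,\dots,\alpha_k,\tau>0$. There is a dimension $O(\log n)$ in which no algorithm decides, in $O(n^{\alpha_1+\dots+\alpha_k-\tau})$ time, whether $k$ sets of at most $n^{\alpha_1},\dots,n^{\alpha_k}$ binary vectors contain orthogonal vectors, one from each set.*

If SETH is assumed for randomized algorithms, our hardness results extend to them by independent repetition.

## 3. Key existing bounds and tools

LB_Keogh [2], LB_Improved [3], LB_Enhanced [4], LB_Petitjean and LB_Webb [5] charge elements for their distance to envelopes, or for constrained alignments near the ends of the series. The UCR Suite [7] cascades bounds and abandons computations early. These methods are effective in practice, but their worst-case guarantee remains $O(N\ell w)$. SPRING [9] takes $O(N\ell)$ time for a different problem, with no window, no fixed candidate length and no normalization.

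A single unconstrained DTW evaluation needs essentially quadratic time under SETH [10, 11]. Boneh, Golan and Kociumaka [12] give reductions for the low-distance regime and for pattern matching. The result closest to Theorem 3 is by Chao, Li, Gao and Wang [13]. Using queries of polylogarithmic length, they show that raw and normalized search need $N^{1-o(1)}$ time after polynomial preprocessing. We know of no earlier hardness result for these problems that exceeds $N\ell$.

Our algorithms use the following result of Klein [16].

**Fact 2.** *Given a plane digraph with $n$ vertices and nonnegative weights, and one of its faces, $O(n\log n)$ preprocessing allows the distance between any two vertices of that face to be reported in $O(\log n)$ time.*

We combine it with the boundary distance tables of Fakcharoenphol and Rao [17]. Planar techniques have been applied before to DTW under updates [18] and under translation [19].

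Our hardness proof draws on graphs whose shortest path changes very often as one parameter varies. These are due to Carstensen [20] and Mulmuley and Shah [21], and in the planar case to Gajjar and Radhakrishnan [22]. The tripling recursion and the variance argument in Lemma 1 are modeled on that work. Dummy vectors are familiar from [10, 11], padding with a null value from [23], and cyclically ordered separators from [13].

## 4. Exact distances for raw candidates

Represent the alignment of $T_i$ with $Q_j$ by the point $(i-j,\,j-1)$, extending $T$ by zeros where necessary. The three steps become edges in the directions $(1,0)$, $(-1,1)$ and $(0,1)$. Weight each edge by the cost of the alignment that it enters. This graph is plane and acyclic, and every edge lies in a unit square.

Apart from the cost of the first alignment, $\mathrm{DTW}_w(T^{(s)},Q)$ is the distance from $(s-1,0)$ to $(s-1,\ell-1)$ inside the rectangle
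$$W_s=[s-1-w,\;s-1+w]\times[0,\ell-1].$$

A *dyadic square* has the form $[a2^e,(a+1)2^e]\times[b2^e,(b+1)2^e]$, with integers $a$, $b$ and $e\ge0$. For such a square $S$ of side at most $2w$, take the edges inside $S$ and add their reversals, with a weight exceeding the cost of every warping path. Let $D_S$ be the table of distances between the boundary points of $S$. All its entries are finite.

**Observation 1.** *Given $D_S$, suppose that boundary points $u$ of $S$ receive labels $d(u)$ one at a time. In $O(\log^2w)$ time we can record a label, or compute $\min_u\,(d(u)+D_S(u,v))$ over the labeled $u$ for an unlabeled $v$.*

*Proof.* Let $I$ and $I'$ be disjoint arcs of the boundary. Suppose $u,u'\in I$ and $v,v'\in I'$ occur in the cyclic order $u,u',v,v'$. Shortest paths from $u$ to $v$ and from $u'$ to $v'$ must meet, and exchanging their tails gives
$$D_S(u,v)+D_S(u',v')\ge D_S(u,v')+D_S(u',v).$$
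Hence any two of the functions $d(u)+D_S(u,\cdot)$, $u\in I$, have a monotone difference on $I'$.

Store these functions in a balanced search tree on $I'$, at most one per node (a Li Chao tree). To insert a function, compare it with the stored function at the node's own point and keep the smaller there. The other can be smaller on only one side, which is found by comparing at the ends of the node's range. Pass it to that child. The minimum at $v$ is then attained on the search path to $v$. Both operations take $O(\log w)$ time.

Finally, halve the boundary recursively and keep a tree for each ordered pair of sibling arcs. This covers every pair $u\ne v$, and each point takes part in $O(\log w)$ trees. ∎

**Theorem 1.** *The exact distances $\mathrm{DTW}_w(T^{(s)},Q)$ of any $k$ consecutive candidates can be computed in $O((k+w)\ell\log^3w)$ time. In particular, raw search takes $O(N\ell\log^3w)$ time.*

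*Proof.* The union of the $k$ rectangles has area $O((k+w)\ell)$. Compute $D_S$ for every dyadic square of side at most $2w$ inside it. There are $O(\log w)$ sizes, so by Fact 2 this takes $O((k+w)\ell\log^2w)$ time.

For one candidate, tile $W_s$ by its maximal dyadic squares. A tile of side $2^e$ lies within distance $O(2^e)$ of the boundary of $W_s$, so there are $O(\ell/2^e)$ such tiles. The tiles therefore have $O(\ell\log w)$ boundary points in total, including both ends of the path. Each point belongs to at most four tiles.

Radix sort these points by second and then first coordinate, which is a topological order. Label the source with the cost of its alignment. Label each later point with the least value that Observation 1 returns in the tiles containing it, if there is one.

Every label is the cost of a walk in $W_s$, and a walk that uses a reversed edge costs more than any warping path. Conversely, an optimal warping path splits at tile boundaries into subpaths inside single tiles. The label of the target is therefore exact. The time is $O(\ell\log^3w)$ per candidate. ∎

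The tables do not depend on the window. For two series of length $\ell$, the same method therefore computes $\mathrm{DTW}_w$ for *all* windows in $O(\ell^2\log^3\ell)$ time, instead of $O(\ell^3)$. These are the values needed to learn the window by cross-validation [8].

## 5. The LB_Shared lower bound

Theorem 1 does not apply to normalized candidates, because each has its own alignment costs. LB_Shared lets a group of consecutive candidates share one normalization and subtracts an allowance for the error. The allowance can be independent of $w$, although a path may use an element many times.

**Observation 2.** *If $X$ and $Q$ are z-normalized, $|a|\le1$ and $X'=(1+a)X+b$, then*
$$\Big|\sqrt{\mathrm{DTW}_w(X',Q)}-\sqrt{\mathrm{DTW}_w(X,Q)}\Big|\le(4|a|+2|b|)\sqrt\ell .$$

*Proof.* Fix a path, and let $\rho^2$ and $\rho'^2$ be its costs for $X$ and $X'$. Every alignment introduces a new element of $X$ or of $Q$. So the path has at most $2\ell$ alignments, and $\sum\min(X_i^2,Q_j^2)\le2\ell$ along it. Since $|X_i|\le|X_i-Q_j|+\min(|X_i|,|Q_j|)$, the triangle inequality gives
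$$|\rho'-\rho|\le|a|\,(\rho+\sqrt{2\ell})+|b|\sqrt{2\ell}.$$
The resulting upper and lower bounds on $\rho'$ are nondecreasing in $\rho$. Minimize over paths, and note that the diagonal path has $\rho\le2\sqrt\ell$. ∎

**Observation 3.** *Let $T$ have integer values in $[-U,U]$, and let $0<\theta\le1/100$. In $O(N)$ time the candidates can be divided into $O(N\log(\ell U)/(\theta\ell))$ consecutive groups with the following property. If $s$ lies in the group that begins at $r$, their means and standard deviations satisfy*
$$|\mu_s-\mu_r|\le3\theta\sigma_r,\qquad|\sigma_s-\sigma_r|\le10\theta\sigma_r.$$

*Proof.* First form batches of at most $\lfloor\ell/2\rfloor+1$ consecutive candidates. The candidates of a batch share at least $\ell/2$ elements. Shift the values so that the shared elements have mean zero. Then $(\ell/2)\mu_s^2\le\ell\sigma_s^2$, so the sum of squares $V_s$ of candidate $s$ is at most $3\ell\sigma_s^2$. Integrality gives $V_s\ge\ell\sigma_s^2\ge1/2$.

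Write $V_s=L_s+R_s$, where $L_s$ comes from the elements before the shared part. Thus $L_s$ never increases and $R_s$ never decreases. Extend the group that begins at $r$ for as long as
$$s-r\le\theta\ell\quad\text{and}\quad\Delta:=(L_r-L_s)+(R_s-R_r)\le\theta V_r .$$
By Cauchy–Schwarz, $|\mu_s-\mu_r|\le\sqrt{2(s-r)\Delta}/\ell\le\sqrt6\,\theta\sigma_r$. Hence $|\sigma_s^2-\sigma_r^2|\le\Delta/\ell+|\mu_s^2-\mu_r^2|\le10\theta\sigma_r^2$, which gives both inequalities.

The first condition ends at most $1/\theta$ groups per batch. When the second fails, $L+\frac12$ has shrunk or $R+\frac12$ has grown by a fraction of at least $\theta/4$. Both are monotone and lie between $1/2$ and $O(\ell U^2)$, so this happens $O(\log(\ell U)/\theta)$ times per batch. ∎

Take $\theta=\varepsilon/100$. For a candidate $s$ in the group that begins at $r$, define
$$\mathrm{LB\_Shared}(s)=\max\Big(0,\ \sqrt{\mathrm{DTW}_w\big((T^{(s)}-\mu_r)/\sigma_r,\ \hat Q\big)}-\tfrac\varepsilon2\sqrt\ell\Big)^2 .$$

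**Theorem 2.** *Let $0<\varepsilon\le1$ and $d_s=\mathrm{DTW}_w(\hat T^{(s)},\hat Q)$. For every candidate,*
$$\sqrt{d_s/\ell}-\varepsilon\ \le\ \sqrt{\mathrm{LB\_Shared}(s)/\ell}\ \le\ \sqrt{d_s/\ell}.$$
*All these bounds can be computed in $O\big(N(\ell+\varepsilon^{-1}w\log(\ell U))\log^3w\big)$ time.*

*Proof.* Apply Observation 2 with $a=\sigma_s/\sigma_r-1$ and $b=(\mu_s-\mu_r)/\sigma_r$. The error is at most $46\theta\sqrt\ell\le\varepsilon\sqrt\ell/2$. For the running time, apply Theorem 1 to each group and sum using Observation 3. ∎

In the sense of [5], the tightness of LB_Shared is thus at least $1-2\varepsilon/\rho$ on every candidate with $d_s\ge\rho^2\ell$.

## 6. The limit on exact normalized search

We now show that the remaining error cannot be removed cheaply. The reduction encodes three sets of vectors. The first is stored in the query and the second in the values of $T$. The third is stored in the *means of the candidates*, one vector per candidate.

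Subtracting the mean changes every alignment cost, but only through a single number. Sections 6.1 to 6.3 make the optimal warping path read a whole vector from that number. Section 6.4 gives the overlapping candidates the required means and makes their distances comparable.

### 6.1. Reading a vector from one number

Fix a constant $K$ and a power of two $g$, and put $G=Kg$. We regard a binary vector $c$ of dimension $K\log_2g$ as $K$ digits $c_1,\dots,c_K\in\{0,\dots,g-1\}$.

**Lemma 1.** *There are a quadratic form $A$ and a linear form $B$ in $t=3^K$ variables, with integer coefficients of size $g^{O(1)}$, that have the following properties.*

1. *The only mixed terms of $A$ are $-\theta_ix_ix_{i+1}$ with $\theta_i\ge0$. The coefficients $\beta_i$ of $B$ sum to zero.*
2. *$A(x)\ge B(x)^2$ on $\{0,\dots,G\}^t$. Call a point of this box tight if equality holds. Distinct tight points have distinct values of $B$.*
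3. *There are indices $i_1,\dots,i_K$ such that every vector $c$ has a tight point $x(c)$ with $x(c)_{i_r}=c_r$ for all $r$.*

*Proof.* Keep $G$ fixed and add one digit at a time. After $k$ steps we also require that the points $x(c)$ have first coordinate 0 and all coordinates at most $kg$. Start with one variable, $A=x_1^2$ and $B=0$.

Suppose there are now $t$ variables. Let $M$ be an integer such that the absolute coefficients of $B$ sum to at most $M/G$, and those of $A$ to at most $M^2/G^2$. Initially $M=G$.

Replace each variable $x_i$ by three consecutive variables $x_i,y_i,z_i$. Obtain $A^\circ$ from $A$ by replacing each product $x_ix_{i+1}$ with $z_ix_{i+1}$. Let $e$ range over the $2t$ differences $y_i-x_i$ and $y_i-z_i$. With $V=10tGM$, set
$$B'=B(x)+V\sum e,\qquad A'=A^\circ+2tV^2\sum e^2+4tV\sum_i\beta_ix_i(y_i-x_i).$$
The new mixed coefficients are $-4tV^2+4tV\beta_i$ and $-4tV^2$, so property 1 holds. The next step may use $M'=M+4tVG$, so the coefficients remain $g^{O(1)}$. We have
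$$A'-B'^2=(A^\circ-B^2)+V^2\Big[2t\sum e^2-\Big(\sum e\Big)^2\Big]+4tV\sum_i\beta_ix_i(y_i-x_i)-2VB\sum e .$$

If the differences are not all equal, the bracket is a positive integer. The expression is then at least $V^2-2M^2-8tVGM>0$.

If they all equal $e$, then $z=x$, the bracket vanishes and the last two terms cancel. The expression is then $A(x)-B(x)^2$.

So the new tight points are the points $(x,x+e,x)$ of the box for which $x$ is tight. For these, $B'=B(x)+2tVe$ and $|B(x)|\le M<tV$, so $B'$ determines both $e$ and $B(x)$. This proves property 2. For property 3, take $e$ to be the new digit. It appears as $y_1$, because $x_1=0$. ∎

Call $\lambda(c)=B(x(c))$ the *code* of $c$. Distinct vectors have distinct integer codes. For $\lambda=\lambda(c)$, the quantity
$$A(x)-2\lambda B(x)+\lambda^2=\big(A(x)-B(x)^2\big)+\big(B(x)-\lambda\big)^2\tag{1}$$
is a nonnegative integer on the box, and it vanishes only at $x(c)$.

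### 6.2. Ordered placements

A *placement problem* has $P$ slots with vectors $u_p\in\mathbb R^D$, $J\le P$ pieces with vectors $v_j\in\mathbb R^D$, and slopes $f_0,\dots,f_J$. A placement puts the pieces in slots $p_1<\dots<p_J$. Its cost at $\lambda$ is
$$\sum_j\langle u_{p_j},v_j\rangle-2\lambda\Big(f_0+\sum_jf_jp_j\Big).$$
Let $\Phi(\lambda)$ be the least cost.

**Lemma 2.** *Two lists $\mathcal A$ and $\mathcal B$ of $\nu$ vectors each define a placement problem with $P=O(\nu g)$, $D=O(g^2)$ and numbers of size $(\nu g)^{O(1)}$, such that for every vector $c$,*
$$\Phi(\lambda(c))+\nu\lambda(c)^2\ \begin{cases}\le\nu-1&\text{if }a,b,c\text{ are orthogonal for some }a\in\mathcal A,\ b\in\mathcal B,\\=\nu&\text{otherwise.}\end{cases}$$
*The slot vectors depend only on $\mathcal B$, and the piece vectors only on $\mathcal A$. The slopes, $P$, $J$, $D$ and $\sum_p\|u_p\|^2$ depend on neither list.*

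*Proof.* We first represent $A-2\lambda B$ by one *team* of pieces. Number the *sites* $(i,z)$, with $1\le i\le t$ and $0\le z\le G$, lexicographically from zero. For the moment, let the pieces occupy sites in weakly increasing order. Main piece $i$ may use only the sites $(i,z)$, and we write $x_i$ for its choice of $z$.

Between main pieces $i$ and $i+1$ put helpers $k=2G,\dots,1$, in that order. Helper $k$ may use a site $(i,z)$ at cost $\theta_iz$, or a site $(i+1,z)$ at cost $\theta_i(k-z)$. The order constraint makes it pay at least $\theta_i\min(x_i,k-x_{i+1})$. All helpers attain these minima together when those with $k\ge x_i+x_{i+1}$ join main piece $i$ and the others join main piece $i+1$. Their total cost is then
$$\theta_i\Big[(2G+\tfrac12)(x_i+x_{i+1})-\tfrac12(x_i+x_{i+1})^2-2Gx_{i+1}\Big].$$
This is $-\theta_ix_ix_{i+1}$ plus functions of single variables. We can therefore choose the costs of the main pieces so that the least total cost for given $x$ is $A(x)$.

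To make the order strict, put the $j$th piece of the team in slot $y+j$ when it uses site number $y$. This needs a *group* of $O(g)$ slots. Each piece pays a large cost $\Omega$ in every slot that does not correspond to a site permitted for it.

Now form one team for each $a\in\mathcal A$. Form $3\nu$ consecutive groups: $\nu$ dummy groups, one group for each $b\in\mathcal B$, and $\nu$ more dummy groups. In group number $e$, charge the first piece of a team an extra $-\Omega e$ and the last piece an extra $\Omega e$. A team that straddles groups thus pays at least $\Omega$ extra.

Give main piece $i$ slope $\beta_i$, and give the helpers slope zero. Since $\sum\beta_i=0$, a team on permitted slots of any one group contributes $B(x)$ plus a fixed constant to $\sum f_jp_j$. Choose $f_0$ to cancel these constants.

Finally, add costs that test orthogonality. Suppose the team of $a$ is in the group of $b$. Main piece $i_r$, at a value $z<g$, pays the number of bit positions in which $a_r$, $b_r$ and $z$ are all 1. In a dummy group the only such cost is that main piece $i_1$ pays 1.

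Let $\lambda=\lambda(c)$ and add $\lambda^2$ to the cost of each team. A polynomially large $\Omega$ ensures that a team which straddles groups or uses a forbidden slot costs at least 1. By (1), the least cost of a team in a dummy group is exactly 1. In the group of $b$ it is 0 if $a,b,c$ are orthogonal, and at least 1 otherwise. All teams can use dummy groups. Alternatively, any one team can use any group while the others use dummy groups. This proves the formula.

It remains to express the costs as inner products. Let $u_p$ consist of the group number and, for each $r\le K$, the indicator vector of the pair (position in the group, $b_r$). Dummy groups use a special symbol in place of $b_r$. Apart from the term in the group number, the cost of each piece is a function of one such pair. So it is linear in $u_p$, and $D=O(g^2)$. The statements about dependence follow from the construction. ∎

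### 6.3. Placements as warping paths

We build series from an integer *skeleton*, marked by superscript 0, and a *perturbation*, marked by superscript 1. The skeleton restricts the warping paths, and the perturbation chooses among those that remain. We write $\mathbf 0_r$ for a run of $r$ zeros.

Given a placement problem, put $k=6(D+1)$ and define the *ramp*
$$R=\langle1,2,\dots,k/2,\,-1,-2,\dots,-k/2\rangle .$$
Let $r=\|R\|^2+1$. The series $Y^0$ consists of $P$ *blocks* $\langle\mathbf 0_r,R,\mathbf 0_r\rangle$, each of length $\Lambda=2r+k$. The series $Z^0=\langle0,R,0,R,\dots,R,0\rangle$ has $J$ ramps.

Each placement $p$ defines a warping path $\pi_p$. It aligns the ramp of block $p_j$ with the $j$th ramp of $Z^0$, element by element. It aligns every other element of $Y^0$ with the zero of $Z^0$ that the order dictates. Its cost is $C=(P-J)\|R\|^2$.

**Lemma 3.** *Every other warping path of $Y^0$ and $Z^0$ costs at least $C+1$.*

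*Proof.* Given a path, retain one alignment for each element of $Y^0$. This gives a monotone map of no greater cost. Say that a block *advances* if two of its elements map to different zeros of $Z^0$. Different advancing blocks span different ramps, so there are at most $J$ of them.

Suppose a block costs at most $\|R\|^2<r$. Then on each side of its ramp some zero maps to a zero. If the block does not advance, its whole ramp maps to that same zero. Hence a block that does not advance costs at least $\|R\|^2$, with equality only if all of it maps to one zero.

The map therefore costs at least $C$. Equality requires exactly $J$ advancing blocks, each spanning one ramp at cost zero, so the map is some $\pi_p$.

If a path of cost $C$ gave an element of $Y^0$ two partners, we would obtain two such maps that differ at exactly one element. This is impossible, because distinct placements differ on a whole ramp. The claim follows since costs are integers. ∎

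For $z\in\mathbb R^{D+1}$, define
$$\iota(z)=\langle z_1,-2z_1,z_1,\ \dots,\ z_{D+1},-2z_{D+1},z_{D+1},\ \mathbf 0_{k/2}\rangle .$$
This vector has sum zero and inner product zero with $R$. Also $\langle\iota(z),\iota(z')\rangle=6\langle z,z'\rangle$.

Define $\eta_0,\dots,\eta_J$ by
$$\Lambda(\eta_{j-1}-\eta_j)=-f_j,\qquad P\Lambda\eta_J+(r-\Lambda)(\eta_0-\eta_J)=-f_0,$$
and put
$$u'_p=(u_p,\,p),\qquad v'_j=\tfrac1{12}\big(-v_j,\ \Lambda(\eta_{j-1}^2-\eta_j^2)\big).$$
The perturbation $Y^1$ is $\iota(u'_p)$ on the ramp of block $p$ and zero elsewhere. The perturbation $Z^1$ is $\eta_0$ on the first zero, $\iota(v'_j)+\eta_j$ on the $j$th ramp, and $\eta_j$ on the zero after that ramp.

**Lemma 4.** *There is a number $\Gamma$ such that, for every placement $p$ and every real $\lambda$,*
$$\sum_{(i,j)\in\pi_p}(Y^1_i-Z^1_j-\lambda)^2=P\Lambda\lambda^2+\Gamma+(\text{cost of }p\text{ at }\lambda).$$
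*It depends on the slot vectors only through $\sum_p\|u_p\|^2$.*

*Proof.* Exactly $n_j=\Lambda(p_j-1)+r$ elements of $Y^0$ precede the ramp of block $p_j$. Since each $\iota(z)$ has sum zero, the left side equals
$$6\sum_p\|u'_p\|^2+6\sum_j\|v'_j\|^2-12\sum_j\langle u'_{p_j},v'_j\rangle+P\Lambda(\eta_J+\lambda)^2+\sum_jn_j\big[(\eta_{j-1}+\lambda)^2-(\eta_j+\lambda)^2\big].$$
By the choice of the $\eta_j$, the term linear in $\lambda$ is $-2\lambda(f_0+\sum f_jp_j)$. The terms $\Lambda p_j(\eta_{j-1}^2-\eta_j^2)$ cancel against the last coordinates of the inner products. What remains is $P\Lambda\lambda^2+\sum\langle u_{p_j},v_j\rangle$ plus a constant. ∎

### 6.4. The main theorem

**Theorem 3.** *Assume SETH, and fix $0<\gamma\le1\le\kappa$ and $\xi>0$. No algorithm preprocesses $T$ in polynomial time and then answers normalized search queries in $O((N\ell w)^{1-\xi})$ time. This holds even if $\ell$ and $w$ are known in advance, $w=\Theta(\ell^\gamma)$, $N=\Theta(\ell^\kappa)$, and all values are integers of $O(\log N)$ bits.*

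*Proof.* Suppose there is such an algorithm, with preprocessing time $O(N^{\alpha_0})$, where $\alpha_0\ge1$. We may assume $\xi<\gamma/2$. Put $\tau=\xi/2$ and $\alpha=\kappa\alpha_0+1$. Take an instance of Fact 1, padded by repeating vectors, with
$$|\mathcal A|=\lceil n^\alpha\rceil,\qquad|\mathcal B|=\nu=\lceil n^{\gamma-\tau}\rceil,\qquad|\mathcal C|=\lceil n^\kappa\rceil .$$
Make the vectors of $\mathcal C$ distinct by appending their indices, and append zeros to the other vectors.

Let $g=2^{\lfloor(\tau/8)\log_2n\rfloor}$. After padding with zeros, each vector has a constant number $K$ of digits. The series $Y^0$ obtained from Lemma 2 has length $O(\nu g^7)=o(n^\gamma)$.

Put $q=\lceil n^\gamma\rceil$ and $m=2\lceil n^{1-\gamma}\rceil$. Each query will carry $m$ lists of $\nu$ vectors of $\mathcal A$. Let $\Phi_1,\dots,\Phi_m$ be the least placement costs for these lists and $\mathcal B$, and set
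$$F(\lambda)=\sum_{i=1}^m\big(\Phi_i(\lambda)+\nu\lambda^2\big).$$
By Lemma 2, $F(\lambda(c))\le m\nu-1$ if $c$ forms an orthogonal triple with a vector of the query and a vector of $\mathcal B$. Otherwise $F(\lambda(c))=m\nu$.

**Step 1: the skeletons.** Choose a polynomially bounded integer $h>k+\sqrt{mC}$, and call the values $h$, $2h$ and $-3h$ *separators*. The skeleton $T^0$ repeats the period
$$\langle\,0,\ \underbrace{0,\dots,0}_{2q\text{ controls}},\ h,\ Y^0,\ 2h,\ 0,\ R,\ -3h\,\rangle,$$
whose length is $\omega=\Theta(n^\gamma)$. The skeleton $Q^0$ consists of $m$ periods
$$\langle\,0,\ h,\ Z^0,\ 2h,\ \mathbf 0_L,\ R^\times,\ -3h\,\rangle,$$
except that one zero of the last run $\mathbf 0_L$ is moved to the very end. Here $R^\times$ repeats each element of $R$ consecutively $P-J+1$ times, and $L=2q+2rP-J$.

Set $\ell=m\omega=\Theta(n)$ and $w=2\omega$. The two periods contain the same multiset of values. Hence $Q^0$ and the skeleton of every candidate have sum zero and the same sum of squares $E$. The separators ensure that $E\ge2mC$.

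Call a candidate *regular* if it starts at a control. Any other candidate starts or ends with a separator, or has a first separator different from $h$. In each case, every warping path aligns some separator with a different value. Its skeleton cost then exceeds $mC$.

For a regular candidate, a path of skeleton cost at most $mC$ aligns separators only with equal values. Each separator then has exactly one partner, and the path splits at the separators into parts of three kinds.

- A run of zeros against a single zero has only one path.
- $\langle0,R\rangle$ against a run of zeros followed by $R^\times$ has exactly one path of cost zero.
- Each of the $m$ copies of $Y^0$ against $Z^0$ is governed by Lemma 3.

Thus the least skeleton cost is $mC$. It is attained exactly by the paths given by $m$ independent placements, which we call *canonical*. They all have the same number $\Pi$ of alignments, whichever regular candidate is used. They also respect the window, since corresponding periods are offset by less than $\omega$.

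**Step 2: the effect of normalization.** Set $T=T^0+\zeta T^1$ and $Q=Q^0+\zeta Q^1$, where $\zeta>0$ will be chosen last. Let $T^1$ equal $Y^1$ on each copy of $Y^0$. On the controls it takes polynomially bounded values chosen in Step 3. On the $i$th copy of $Z^0$, let $Q^1$ be the perturbation $Z^1$ of the $i$th list. All other perturbations are zero.

The mean $\mu$ of $Q^1$ is determined by the $\eta_j$, so it does not depend on $\mathcal A$. Below, $O^*$ hides a factor that is polynomial in $n$ and independent of $\zeta$.

Multiply every normalized series by $\sqrt{E/\ell}$ and mark the result with a tilde. This multiplies all distances by $E/\ell$. Each resulting series is within $O^*(\zeta)$ of its skeleton. So every noncanonical path, including every path of an irregular candidate, costs at least $mC+1-O^*(\zeta)$.

Let $X$ be a regular candidate. Let $S_1$ and $S_2$ be the sum and the sum of squares of its control perturbations. The mean of $X^1$ is $S_1/\ell$, and $\langle X^0,X^1\rangle=\langle Q^0,Q^1\rangle=0$. The centered candidate therefore has squared norm $E(1+2a\zeta^2)$, where
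$$a=\frac{S_2+m\|Y^1\|^2-S_1^2/\ell}{2E}.$$
Consequently, for some $a'=O^*(1)$,
$$\tilde X=X^0+\zeta(X^1-S_1/\ell)-\zeta^2aX^0+O^*(\zeta^3),$$
$$\tilde Q=Q^0+\zeta(Q^1-\mu)-\zeta^2a'Q^0+O^*(\zeta^3).$$

Put $\lambda=S_1/\ell-\mu$. On a canonical path, the skeletons differ only where a whole ramp of $X^0$ is aligned with one zero of $Q^0$. There the first-order difference is $\iota(u'_p)$ plus a constant, whose inner product with $R$ is zero. So the cost has no term of order $\zeta$, and it equals
$$mC+\zeta^2\Big[\sum_{(i,j)}(X^1_i-Q^1_j-\lambda)^2-2a\,mC\Big]+O^*(\zeta^3).$$

The controls contribute $S_2-2\lambda S_1+2mq\lambda^2$ to the sum. Lemma 4 gives the contributions of the $m$ placements, with constants $\Gamma_1,\dots,\Gamma_m$. Every other alignment contributes $\lambda^2$. Minimizing over placements, we obtain for small $\zeta$
$$\mathrm{DTW}_w(\tilde X,\tilde Q)=mC+\zeta^2\big[\Gamma_Q+\vartheta S_2+\Psi(\lambda)+F(\lambda)\big]+O^*(\zeta^3),\tag{2}$$
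where
$$\vartheta=1-\frac{mC}E\ge\frac12,\qquad\Gamma_Q=\sum_i\Gamma_i-(1-\vartheta)m\|Y^1\|^2,$$
$$\Psi(\lambda)=(\Pi-m\nu)\lambda^2-2\ell\lambda(\lambda+\mu)+(1-\vartheta)\ell(\lambda+\mu)^2 .$$
The number $\Gamma_Q$ is the same for all regular candidates. The polynomial $\Psi$ depends neither on $\mathcal A$ nor on the controls.

**Step 3: the controls.** We use $S_1$ to select a vector of $\mathcal C$ and $S_2$ to cancel $\Psi$. Sort the codes of $\mathcal C$ as $\lambda_1<\dots<\lambda_{|\mathcal C|}$. Divide the controls into consecutive pairs, numbered along $T$.

The $i$th *designated* candidate starts at the first element of pair $i$. Its controls are exactly the pairs $i,\dots,i+mq-1$. End $T$ with designated candidate number $|\mathcal C|$, so that $N=\Theta(n^\kappa)$. For a large number $H$, we require of designated candidate $i$ that
$$S_1=\ell(\lambda_i+\mu),\qquad S_2=2mqH^2-\Psi(\lambda_i)/\vartheta.\tag{3}$$

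Let pair $j$ have sum $s_j$ and sum of squares $2H^2+\rho_j$. Set $s_j=\rho_j=0$ for $j<mq$. Each successive designated candidate contains one new pair, so (3) determines the remaining $s_j$ and $\rho_j$. In particular,
$$s_{i+mq}-s_i=\ell(\lambda_{i+1}-\lambda_i)\ge1,\qquad\rho_{i+mq}-\rho_i=\frac{\Psi(\lambda_i)-\Psi(\lambda_{i+1})}{\vartheta}.$$
These numbers are polynomially bounded and do not depend on $H$. For large $H$, pair $j$ can therefore take the values
$$\tfrac12s_j\pm\sqrt{H^2+\tfrac12\rho_j-\tfrac14s_j^2},$$
with the larger value first. Write $\Gamma^*=\Gamma_Q+2\vartheta mqH^2$. For designated candidate $i$, the bracket in (2) is now exactly $\Gamma^*+F(\lambda_i)$.

Every other regular candidate starts at the second element of some pair $i<|\mathcal C|$. Compared with designated candidate $i$, it loses the first element of pair $i$ and gains the first element of pair $i+mq$.

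The first element of pair $j$ is $H+O^*(1)$, and its square is $H^2+s_jH+O^*(1)$, with bounds independent of $H$. So $S_1$ changes by $O^*(1)$, while $S_2$ increases by at least $H-O^*(1)$. The bracket in (2) is then at least $\Gamma^*+H/2-O^*(1)$, uniformly over all queries. Choose a polynomially large $H$ for which this is at least $\Gamma^*+m\nu$.

**Step 4: conclusion.** Choose $1/\zeta$ to be a sufficiently large, polynomially bounded integer. Then the error in (2) is below $\zeta^2/10$, and every noncanonical path costs more than every canonical one and more than the threshold
$$mC+\zeta^2\big(\Gamma^*+m\nu-\tfrac12\big).$$
Some candidate lies below this threshold exactly when a vector of the query belongs to an orthogonal triple.

Round the values of $T$ and $Q$ to multiples of $\zeta^3$. This changes distances by $O^*(\zeta^3)$, which we may also take to be below $\zeta^2/10$. Multiplying the values by $\zeta^{-3}$ gives integers of $O(\log n)$ bits and does not affect their normalizations. The threshold supplied to the algorithm is the one above multiplied by $\ell/E$.

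The series $T$ depends only on $\mathcal B$ and $\mathcal C$, so it is preprocessed once, in $O(n^\alpha)$ time. Each series is constructed in time nearly linear in its length. We cover $\mathcal A$ with $O(n^{\alpha-1+\tau})$ queries, each answered in $O(n^{1+\gamma+\kappa-2\xi})$ time. The total is
$$O\big(n^{\alpha+(\gamma-\tau)+\kappa-2\tau}\big),$$
which contradicts Fact 1. ∎

**Notes.** For $\gamma=1$ the construction has $w=\ell$, so the theorem includes unconstrained DTW. The gap around the threshold is inverse polynomial, so the hardness does not come from comparing irrational numbers exactly. The constant in the bit length depends on the fixed exponents.

The theorem also limits pruning directly. Under SETH, no cascade of lower bounds that costs $O(\ell w^{1-\xi})$ per candidate can always leave only $O(N^{1-\xi})$ candidates for exact evaluation.

## 7. On the effect of normalization

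Without normalization the means carry no information, and the construction encodes two sets of vectors instead of three. The resulting bound matches Theorem 1.

**Theorem 4.** *Under the assumptions and restrictions of Theorem 3, raw search queries cannot be answered in $O((N\ell)^{1-\xi})$ time after polynomial preprocessing.*

*Proof.* Keep the parameters and skeletons of Theorem 3. Use Fact 1 with two sets, of sizes $n^\alpha$ and $n^{\kappa-\tau}$. Divide the second set into lists of $\nu$ vectors, and store one list in each period of $T$. Add $m+1$ periods at each end that repeat one of these lists. Then $N=\Theta(n^\kappa)$, and every list of a query faces every list of $T$ in some regular candidate.

Set all control perturbations to zero. Let $\lambda$ be the code of the all-ones vector, and take $Q=Q^0+\zeta(Q^1+\lambda)$. By Step 1 and Lemma 4, for small $\zeta$ the distance of a regular candidate is
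$$mC+\zeta^2\Big[\sum_i\Gamma_i+(\Pi-m\nu)\lambda^2+\sum_i\big(\Phi_i(\lambda)+\nu\lambda^2\big)\Big],$$
where $\Phi_i$ belongs to the $i$th pair of facing lists. The $\Gamma_i$ do not depend on the candidate, because $\sum_p\|u_p\|^2$ is the same for all lists.

By Lemma 2, one threshold therefore detects an orthogonal pair. Round as in Step 4. The queries take $O(n^{\alpha-1+\tau}\cdot n^{1+\kappa-2\xi})=O(n^{\alpha+(\kappa-\tau)-2\tau})$ time in total, which contradicts Fact 1. ∎

Subtracting the mean is enough to cause the extra factor $w$. If the series are centered but not rescaled, the proof of Theorem 3 applies with $a=a'=0$ and $\vartheta=1$.

The hard instances contain many candidates whose distances are nearly tied. Theorem 2 shows that this is unavoidable. LB_Shared discards every candidate for which $\sqrt{d_s/\ell}$ exceeds the corresponding value for the threshold by more than $\varepsilon$.

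## 8. Conclusions

Under SETH, we have determined the worst-case cost of exact DTW subsequence search up to subpolynomial factors. It is $N\ell$ for raw candidates and $N\ell w$ for z-normalized candidates, and polynomial-time indexing improves neither. For raw candidates, a perfectly tight bound thus costs only polylogarithmically more than an envelope bound. For normalized candidates, any fixed additive accuracy is available at a similar cost, but exactness is not.

These are worst-case results, and we have run no experiments. The logarithmic overheads may well favor envelope bounds on short series. Two theoretical questions remain. One is whether tightness $1-\varepsilon$ can be guaranteed in nearly linear time per normalized candidate when distances are very small. The other is whether brute force is also optimal for comparing all pairs of normalized subsequences, as in motif discovery.
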